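# Annealed Flow Transport Monte Carlo with $p+\log K$ Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Flow Transport (AFT) estimates a normalizing constant in one pass through $K$ annealed distributions. At each step it fits a normalizing flow with $p$ parameters to the same $N$ particles that the flow then moves. Existing guarantees take $N\to\infty$ first. We determine how large $N$ has to be. The original training rule needs $N$ of order $pK$, even between two Gaussians. We instead train the flows to equalize the importance weights, and add a little Gaussian noise to their parameters. For identifiable flow families, $N$ of order $p+\log K$ then suffices to match the error bound of the best flows up to a constant, and this order is optimal. The result allows arbitrary invariant Markov kernels and unbounded weights. The noise also lets us remove the bias of self-training exactly, for every $N$ and every training rule, without held-out particles. With least squares training, the resulting estimator has the asymptotic variance of the limiting controlled diffusion whenever $N,K\to\infty$ with $\log K=o(N)$.

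## 1. Introduction

Consider a density $\pi=\gamma/Z$ for which only $\gamma$ can be evaluated. Annealed Importance Sampling (AIS) (Neal, 2001) and Sequential Monte Carlo (SMC) samplers (Del Moral et al., 2006) approximate $\pi$ and $Z$ by carrying weighted particles along a sequence $\pi_0,\dots,\pi_K=\pi$. Arbel, Matthews and Doucet (2021) insert a normalizing flow (NF) before each Markov step and learn it from the current particles. Their method, AFT, trains and samples in a single pass.

A single pass learns $pK$ numbers from one population. Each flow is fitted to particles that earlier flows have displaced, so estimation errors feed back into the training data. Arbel et al. prove a central limit theorem (CLT) for fixed $K$ and a diffusion limit for $N=\infty$. Neither says how many particles are needed. They also note that self-training biases the estimate of $Z$, and they use three populations in their experiments. Matthews et al. (2022) later gave up the single pass in order to train on fresh particles.

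We show that a single pass needs very few particles. When a flow is trained to equalize the weights, its dependence on the particles scales with the error of the *best* flow, however large the transport is. Noise can hide this small dependence. The noise does little harm, because its first-order effect on the weights averages out along the path.

Our results are the following.

- **Number of particles.** With $N=O(p+\log K)$, the learned flows satisfy the same error bound as the best flows, up to a constant (Theorem 1).
- **Exact unbiasedness.** A leave-one-out likelihood ratio makes the estimate of $Z$ unbiased for any training rule, including non-convex neural training (Theorem 2).
- **Efficiency.** With least squares training and $N$ larger, but still logarithmic in $K$, the whole run is close in total variation to one that is told the optimal parameters (Theorem 3). This gives a joint limit theorem in $N$ and $K$ (Theorem 4).
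- **Lower bounds.** The original rule needs order $pK$ particles. Any rule based on residuals at the particles needs order $p+\log K$. Without the noise, Theorem 1 fails for every $N$ (Proposition 1).

**Related Work.** The limit theorems for adaptive SMC of Beskos et al. (2016), like those of Arbel et al., keep $K$ fixed. The complexity bounds of Marion et al. (2023) and Le Fay et al. (2026) for SMC, and of Guo et al. (2026) for AIS, do not cover flows learned from the particles. Nguyen et al. (2026) train on the sampler's own output, but refresh it repeatedly.

Fitting a velocity field by making the weights constant is an established idea (Tian et al., 2024; Nüsken, 2024; Albergo and Vanden-Eijnden, 2025; see also Maurais and Marzouk, 2024). Our robust form of it follows Rousseeuw (1984). We know of no earlier particle bound for such methods that is logarithmic in $K$ and free of stability assumptions on the dynamics.

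Using noise to permit data reuse comes from adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016), where general composition bounds cost a factor $\sqrt K$. Comparing an interacting system with an independent one by a change of measure appears in Lacker (2018). Theorem 2 is a leave-one-out relative of the Jarzynski identity with feedback of Sagawa and Ueda (2010). The square-root amplitudes of Lemma 1 are familiar from quantum annealing (Somma et al., 2008).

## 2. Annealed Flow Transport

Let $\mathcal X$ be $\mathbb R^d$ or the torus $\mathbb T^d$. Write $\pi_k=\gamma_k/Z_k$ with $\gamma_k=e^{-V_k}$, $Z_0=1$ and $Z_K=Z$, and write $\mu[f]=\int f\,d\mu$. Let $M_k$ be a $\pi_k$-invariant Markov kernel. Let $T_{k,\theta}$, $\theta\in\mathbb R^p$, be a measurable family of diffeomorphisms. The incremental weight and its normalized version are

$$G_{k,\theta}(x)=\frac{\gamma_k(T_{k,\theta}(x))\,|\det\nabla T_{k,\theta}(x)|}{\gamma_{k-1}(x)},\qquad \bar G_{k,\theta}=\frac{Z_{k-1}}{Z_k}G_{k,\theta}.$$

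A change of variables gives

$$\pi_{k-1}[\bar G_{k,\theta}\; f\circ T_{k,\theta}]=\pi_k[f].\tag{1}$$

Fix a sequence $\theta_{1:K}$. A particle starts at $X_0\sim\pi_0$, moves by $X_k\sim M_k(T_{k,\theta_k}(X_{k-1}),\cdot)$, and carries the weight $w_k=\prod_{l\le k}G_{l,\theta_l}(X_{l-1})$. Put $W_k=w_k/Z_k$. Iterating (1),

$$\mathbb E[W_kf(X_k)]=\pi_k[f].\tag{2}$$

Let $\mu_k$ be the law of $X_k$. We measure the quality of the flows by

$$D_k=\mathbb E\big[(1-\sqrt{W_k})^2\big]\in[0,2].$$

The Cauchy–Schwarz inequality and (2) give

$$\mathbb E|W_k-1|\le2\sqrt{D_k},\qquad \mathrm{TV}(\mu_k,\pi_k)\le\sqrt{D_k}.\tag{3}$$

So when $D_K$ is small, one particle provides both an accurate sample and an accurate unbiased estimate of $Z$.

Both $\mu_k$ and $D_k$ are functions of $\theta_{1:k}$. For learned parameters, they describe an extra particle that takes no part in the training.

AFT chooses $\theta_k$ to maximize the weighted average of $\log G_{k,\theta}$ over its particles. This minimizes an empirical Kullback–Leibler (KL) divergence.

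## 3. Self-trained flow transport

**Algorithm 1.** The inputs are $N$, a training rule, and noise levels $\tau_k>0$. Draw independent $X_0^i\sim\pi_0$ and set $w_0^i=1$. For $k=1,\dots,K$:

1. *Training.* Compute $\hat\theta_k$ from the current particles.
2. *Perturbation.* Set $\theta_k=\hat\theta_k+\tau_k\xi_k$, with one draw $\xi_k\sim\mathcal N(0,I_p)$ shared by all particles.
3. *Weighting.* Set $w_k^i=w_{k-1}^iG_{k,\theta_k}(X^i_{k-1})$.
4. *Transport and mutation.* Draw $X_k^i\sim M_k(T_{k,\theta_k}(X^i_{k-1}),\cdot)$ independently.

### 3.1 Transport map estimation

Training makes a *residual* $h_k(\theta,x)$ small. One coordinate $\theta^0$ of $\theta$ may be reserved as an offset that the flow ignores. A first choice is $h_k=\theta^0+\log G_{k,\theta}$.

A second choice is its linearization. If $T_{k,\theta}$ is the time-one map of the vector field $A_\theta=\sum_{a\ge1}\theta^aA_a$, this is

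$$h_k(\theta,x)=\theta\cdot\phi_k(x)-y_k(x),\tag{4}$$

with $\phi_k^0=1$, $\phi_k^a=\nabla\cdot A_a-\nabla V_{k-1}\cdot A_a$ and $y_k=V_k-V_{k-1}$. It queries the potentials only at the particles.

We study two training rules.

**Equalizing rule.** Fix tolerances $\delta_k>0$ and $q\in(0,1]$. Call $\theta$ *admissible* if $|h_k(\theta,X^i_{k-1})|>\delta_k$ for at most $qN/2$ indices $i$. The rule returns any admissible parameter if there is one, and an arbitrary parameter otherwise. If the residual is (4) and some parameter satisfies $|h_k|\le\delta_k$ everywhere, a linear program implements the rule.

**Least squares rule.** For the residual (4), return the minimizer of $\sum_iw^i_{k-1}h_k(\theta,X^i_{k-1})^2$ of smallest norm.

### 3.2 Correcting the weights

Let $\hat\theta_k^{-i}$ be the output of the training rule when particle $i$ is omitted, with the past parameters and the other particles left as they are. Define

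$$R^i=\prod_{k=1}^K\exp\!\left(\frac{|\theta_k-\hat\theta_k|^2-|\theta_k-\hat\theta_k^{-i}|^2}{2\tau_k^2}\right).$$

Write $\nu_k^i=w_k^i\delta_{X_k^i}$. The plain and corrected estimates of $Z$ are

$$\hat Z=\frac1N\sum_i\nu_K^i[1],\qquad \tilde Z=\frac1N\sum_iR^i\,\nu_K^i[1].$$

For least squares, each $\hat\theta_k^{-i}$ is a rank-one update. The correction then has the same order of cost as forming the normal equations.

### 3.3 Variants and Extensions

Theorems 2 and 3 also allow resampling by branching. After step $k$, a particle of weight $w$ may be replaced by $\lfloor w/c_k+\mathsf u\rfloor$ copies of weight $c_k$. Here $\mathsf u$ is an independent uniform variable on $[0,1]$, and $c_k>0$ is a function of $\theta_{1:k}$.

In that case $\nu_k^i$ denotes the weighted measure of all descendants of $X_0^i$, which we call family $i$. Least squares minimizes $\sum_i\nu^i_{k-1}[h_k^2]$, and omitting $i$ means omitting its family. For fixed $\theta_{1:K}$, the families are i.i.d. and

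$$\mathbb E\,\nu_k^i[f]=Z_k\,\pi_k[f].\tag{5}$$

## 4. Finite-particle analysis

### 4.1 Number of particles

Let $\rho_k\in[0,1]$ satisfy $\mathrm{Var}_{\pi_k}(M_kf)\le(1-\rho_k)\mathrm{Var}_{\pi_k}(f)$ for all $f$. The choice $\rho_k=0$ is always valid. Define

$$\Lambda=\sum_k\delta_k,\qquad \omega_k=\frac{\delta_k}{\Lambda},\qquad \mathcal E=\sum_k\frac{\delta_k^2}{\rho_k+\omega_k}\le\min\Big\{\Lambda^2,\ \sum_k\frac{\delta_k^2}{\rho_k}\Big\}.$$

The tolerance $\delta_k$ stands for the error of the best flow at step $k$. Thus $\Lambda$ is the length of the annealing path that remains after optimal transport within the family.

Put $\varrho=0$ if $M_k(x,\cdot)\ge\rho_k\pi_k$ for all $x$ and $k$, and $\varrho=\sum_k\rho_k$ otherwise. In particular, $\varrho=0$ for arbitrary kernels if we take $\rho_k=0$.

**Theorem 1.** *Suppose that Assumptions (A) to (C) hold and $\mathcal E\le1$. Run Algorithm 1 with the equalizing rule and $\tau_k^2=\delta_k^2/(p(\rho_k+\omega_k))$. There is a constant $C$, depending only on $B$ and $q$, such that*

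$$N\ge C\Big(v+p(1+\varrho)+\log\frac{2K}{\mathcal E}\Big)\quad\Longrightarrow\quad \mathbb E\,D_K\le C\mathcal E.$$

The assumptions are stated in Appendix A and the proof is in Appendix B. They concern reference parameters $\theta_k^\star$ and a constant $B$.

- (A) says that $\theta_k^\star$ has error of order $\delta_k$, and that the square root of the weight is smooth in $\theta$ in quadratic mean.
- (B) says that the residual identifies $\theta_k^\star$ to within $B\delta_k$.
- (C) bounds a Vapnik–Chervonenkis (VC) dimension by $v$. For the residual (4), $v=O(p)$.

For a sampler that knows $\theta^\star_{1:K}$ and adds no noise, the same argument gives $D_K\le C\mathcal E$. Learning therefore changes this bound only by a constant factor. The parameters $\theta_k^\star$ may be arbitrarily large and may vary arbitrarily with $k$. The dimension and the spatial Lipschitz constants of the flows enter only through $B$, $q$ and the tolerances.

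### 4.2 Unbiasedness

**Theorem 2.** *For every measurable training rule, every $N$ and $K$, all $\tau_k>0$ and every $\pi$-integrable $f$,*

$$\mathbb E\Big[\frac1N\sum_iR^i\,\nu_K^i[f]\Big]=Z\,\pi[f].$$

*In particular, $\tilde Z$ is nonnegative and unbiased.*

The proof, in Appendix C, uses (5) only at $k=K$. So $\theta_k$ may also select the intermediate temperatures, the kernels and the branching levels.

### 4.3 Comparison with an oracle

Let $\mathbb P$ be the law of the parameters and families in Algorithm 1. Let $\mathbb P^\star$ be their law when step 2 uses $\theta_k=\theta_k^\star+\tau_k\xi_k$. Under $\mathbb P^\star$ nothing is learned, and the families are i.i.d. given the parameters. Put

$$\Omega_k=\mathbb E^\star\big[(\nu_k^1[1]/Z_k)^3\,\big|\,\theta_{1:k}\big].$$

**Theorem 3.** *Suppose that Assumption (D) holds. Use the least squares rule with $\tau_k^2=\eta\,\omega_k/p$, for some $\eta>0$. Let $\varepsilon\in(0,1)$ and $\Omega\ge1$ satisfy $\mathbb P^\star(\max_k\Omega_k>\Omega)\le\varepsilon$. There is a constant $C$, depending only on $B$, such that if*

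$$N\ge C\sqrt\Omega\,\Big(p\log\frac{2pK}{\varepsilon}+\frac{p^2\Lambda^2}{\eta\,\varepsilon^2}\Big),$$

*then $\mathrm{TV}(\mathbb P,\mathbb P^\star)\le3\varepsilon$. Moreover, with $\mathbb P$-probability at least $1-7\varepsilon$,*

$$\frac{|\tilde Z-\hat Z|}{Z}\le\frac{C\sqrt\Omega\;p\,\Lambda}{\varepsilon\sqrt\eta\;N}.$$

Assumption (D) asks for eighth moments and a nondegenerate Gram matrix. The constant $\Omega$ measures how well the oracle itself works. The correction is of order $1/N$, below the Monte Carlo error. The proof is in Appendix D.

## 5. Continuous-time scaling limit

### 5.1 Settings

Let $V_t(x)$ be smooth on $[0,1]\times\mathbb T^d$ and let $\Pi_t\propto e^{-V_t}$. Put $\lambda=1/K$, $t_k=k\lambda$ and $\pi_k=\Pi_{t_k}$.

Take smooth vector fields $A_a$ and their time-one maps as in Section 3.1. Define the features $\phi_t$ from $V_t$, and use the residual

$$h_k=\theta\cdot\phi_{t_{k-1}}-\lambda\,\partial_tV_{t_{k-1}}.$$

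We assume that the features are linearly independent for each $t$, and scale the fields so that $\Pi_t[\phi_t\phi_t^\top]\succeq I$. Let $B_0$ satisfy, for all $t$ and all unit vectors $u$,

$$\|u\cdot\phi_t\|_{L^4(\Pi_t)}\le B_0,\qquad \|A_u\cdot\nabla(u\cdot\phi_t)\|_{L^2(\Pi_t)}\le B_0^2.$$

Let $\vartheta_t$ minimize $\Pi_t[(\vartheta\cdot\phi_t-\partial_tV_t)^2]$ over $\vartheta$. Write $\bar g_t=\vartheta_t\cdot\phi_t-\partial_tV_t$ and $\sigma_t^2=\Pi_t[\bar g_t^2]$. Then

$$\mathcal M^\star=\frac12\int_0^1\sigma_t^2\,dt$$

is the minimum, over controls in the span of the fields, of the limiting loss identified by Arbel et al. The corresponding diffusion and normalized weight are

$$dY_t=(A_{\vartheta_t}-\nabla V_t)(Y_t)\,dt+\sqrt2\,d\mathsf B_t,\quad Y_0\sim\pi_0,\qquad \bar w=\exp\int_0^1\bar g_t(Y_t)\,dt.$$

### 5.2 Joint limits

**Theorem 4.**

*(a) Let the kernels be arbitrary invariant kernels, possibly the identity. There are a constant $C$ depending only on $B_0$, and choices of $q$, $\delta_k$ and $\tau_k$, such that the equalizing rule with $N\ge C(p+\log K)$ gives*

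$$\limsup_{K\to\infty}\mathbb E\,D_K\le C\mathcal M^\star.$$

*(b) Let $M_k$ run the Langevin diffusion for $\pi_k$ during time $\lambda$. Use least squares, no branching, and $\tau_k^2=\lambda/(p\sqrt N)$. If $N,K\to\infty$ with $\log K=o(N)$, then*

$$\sqrt N\,(\tilde Z/Z-1)\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\mathrm{Var}(\bar w)\big).$$

Part (a) turns a small limiting loss into a sampling guarantee that includes training and needs no mixing. Part (b) shows that finitely many self-trained particles attain the population limit, with an estimator that is exactly unbiased. The proof is in Appendix E.

## 6. Lower bounds

In each example below, Assumptions (A) to (C) hold with $v=O(p)$, absolute constants $B$ and $q$, and arbitrarily small $\mathcal E$. The letter $c$ denotes a positive absolute constant.

**Proposition 1.**

*(a) (KL training.) Let $\pi_k=\mathcal N(m_k,I_p)$, let the flows be translations, and let $M_k(x,\cdot)=\pi_k$. Run the original AFT algorithm with exact minimization, with or without resampling. There is a $\chi^2$ variable $S$ with $pK$ degrees of freedom such that its estimate $Z_K^N$ and its flows satisfy*

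$$Z_K^N\ge Z\,e^{S/(2N)},\qquad D_K\ge2-2e^{-S/(8N)}.$$

*(b) (Optimality.) Consider any rule, possibly randomized, that learns about the targets only through the particles and the functions $h_l(\cdot,X^i_{l-1})$ seen so far. If $N<p$ or $N\le\log_2K$, there is an instance with $\varrho=0$ on which $\mathbb E\,D_K\ge c$.*

*(c) (The noise is needed.) For every $N$, there is an instance with $p=1$ and $K=2$ on which an equalizing rule with $\tau_k=0$ has $\mathbb E\,D_K\ge c$. The same holds for least squares.*

In (a), the family contains exact transports and the kernels mix perfectly. Even so, when $pK\gg N$ the estimate is exponentially too large, and the learned flows are also poor for held-out particles. The proof is in Appendix F.

## 7. Conclusion

One pass can learn $K$ flows from essentially the number of particles needed to learn one. Two changes to AFT make this possible: equalizing the weights and perturbing the parameters. The perturbation also gives exact unbiasedness.

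The results have limits. Theorems 1, 3 and 4 need an identifiable parametrization, so only Theorem 2 covers over-parametrized networks. Theorem 1 takes $q$, $\delta_k$ and $\rho_k$ as known, and it does not bound the time needed to find an admissible parameter in general. We treat resampling by branching, but not multinomial resampling with a fixed population size.

## A. Assumptions

At step $k$, $\|\cdot\|_r$ is the norm of $L^r(\pi_{k-1})$. The assumptions involve parameters $\theta_k^\star\in\mathbb R^p$ and constants $B,v\ge1$, and they are required for every $k$. Write

$$S_{k,\theta}=\{x:|h_k(\theta,x)|>\delta_k\}.$$

**(A)** There is a function $\ell_k:\mathcal X\to\mathbb R^p$ such that, for all $u\in\mathbb R^p$,

$$\|u\cdot\ell_k\|_2\le B|u|,\qquad \big\|\bar G_{k,\theta_k^\star+u}^{1/2}-1-u\cdot\ell_k\big\|_2\le B(\delta_k+|u|^2).$$

**(B)** We have $\pi_{k-1}(S_{k,\theta_k^\star})\le q/4$. If $|\theta-\theta_k^\star|>B\delta_k$, then $\pi_{k-1}(S_{k,\theta})\ge q$.

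**(C)** The class $\{S_{k,\theta}:\theta\in\mathbb R^p\}$ has VC dimension at most $v$.

Theorem 3 uses only the next assumption.

**(D)** The residual is of the form (4), and $\theta_k^\star$ minimizes $\pi_{k-1}[h_k^2]$. Moreover, for all $u$,

$$\pi_{k-1}[\phi_k\phi_k^\top]\succeq I,\qquad \|u\cdot\phi_k\|_8\le B|u|,\qquad \|h_k(\theta_k^\star,\cdot)\|_8\le B\delta_k.$$

For the residual (4), each $S_{k,\theta}$ is a union of two half-spaces in the variables $(\phi_k,y_k)$, so $v=O(p)$. Training rules and suprema over $\theta$ are assumed measurable.

## B. Proof of Theorem 1

In this section $C$ and $c$ depend only on $B$ and $q$. Put

$$\epsilon_k=p\tau_k^2=\frac{\delta_k^2}{\rho_k+\omega_k}.$$

Then $\sum_k\epsilon_k=\mathcal E\le1$ and $\delta_k^2\le2\epsilon_k$.

We first study a *truncated run*. It uses $\theta_k=\theta_k^\star+u_k+\tau_k\xi_k$, where $u_k=\hat\theta_k-\theta_k^\star$ if this vector has norm at most $B\delta_k$, and $u_k=0$ otherwise. Let $\tilde{\mathbb P}$ be its law and $\mathcal F_k$ its history through step $k$.

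### B.1 The noise does not spoil the flows

**Lemma 1.** *We have $\tilde{\mathbb E}D_K\le C\mathcal E$, and $\tilde{\mathbb P}(\max_kD_k>t)\le C\mathcal E/t$ for all $t>0$.*

*Proof.* First fix the parameters. By (2) and Cauchy–Schwarz,

$$|\mathbb E[\sqrt{W_k}f(X_k)]|\le\pi_k[f^2]^{1/2}.$$

Hence $\mathbb E[\sqrt{W_k}f(X_k)]=\pi_k[b_kf]$ for some $b_k\ge0$ with $\pi_k[b_k^2]\le1$. Put $a_k=\pi_k[b_k]$ and $\beta_k^2=\mathrm{Var}_{\pi_k}(b_k)$. Then $a_k,\beta_k\in[0,1]$ and $D_k=2-2a_k$. Also $b_0=1$.

Write $\bar G=\bar G_{k,\theta_k}$ and $T=T_{k,\theta_k}$, and set

$$\psi=\sqrt{\bar G}-1,\qquad b'=(b_{k-1}/\sqrt{\bar G})\circ T^{-1}.$$

Let $M_k^*$ be the adjoint of $M_k$ in $L^2(\pi_k)$. By (1),

$$b_k=M_k^*b',\qquad \pi_k[b'^2]=\pi_{k-1}[b_{k-1}^2],\qquad a_k=\pi_k[b']=\pi_{k-1}[b_{k-1}(1+\psi)].$$

Since $\pi_{k-1}[(1+\psi)^2]=1$, we have $\pi_{k-1}[\psi]=-\|\psi\|_2^2/2$. Therefore

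$$a_{k-1}-a_k=\tfrac12a_{k-1}\|\psi\|_2^2-\pi_{k-1}[(b_{k-1}-a_{k-1})\psi].\tag{6}$$

The operators $M_k$ and $M_k^*$ have the same norm on centered functions. So

$$\beta_k^2\le(1-\rho_k)(\beta_{k-1}^2+a_{k-1}^2-a_k^2)\le(1-\rho_k)\big(\beta_{k-1}^2+2a_{k-1}(a_{k-1}-a_k)\big).\tag{7}$$

Now let the parameters come from the truncated run, and let $\mathbb E'$ denote expectation given $\mathcal F_{k-1}$. The vector $z=u_k+\tau_k\xi_k$ satisfies

$$|\mathbb E'z|\le B\delta_k,\qquad \mathbb E'|z|^2\le C\epsilon_k,\qquad \mathbb E'|z|^4\le C\epsilon_k^2.$$

Assumption (A) then gives

$$\mathbb E'\|\psi\|_2^2\le C\epsilon_k,\qquad \|\mathbb E'\psi\|_2\le C(\delta_k+\epsilon_k).$$

In the second bound, the term linear in the noise has cancelled. By (6),

$$\mathbb E'[a_{k-1}-a_k]\le C(\epsilon_k+\beta_{k-1}\delta_k).$$

Put $\Phi_k=D_k+\beta_k^2$. By (7), and then by Young's inequality $C\beta\delta_k\le(\rho_k+\omega_k)\beta^2+C^2\epsilon_k/4$,

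$$\mathbb E'\Phi_k\le\Phi_{k-1}-\rho_k\beta_{k-1}^2+C(\epsilon_k+\beta_{k-1}\delta_k)\le(1+\omega_k)\Phi_{k-1}+C_1\epsilon_k,$$

where $C_1$ depends only on $B$. It follows that

$$H_k=\Phi_k\prod_{l\le k}(1+\omega_l)^{-1}+C_1\sum_{l>k}\epsilon_l$$

is a nonnegative supermartingale with $H_0=C_1\mathcal E$. Since $\sum_l\omega_l=1$, we have $D_k\le eH_k$. The first claim follows by taking expectations, and the second from the maximal inequality. ∎

### B.2 The particles remain representative

We use the VC inequality (Devroye et al., 1996, Chapters 12 and 13). For $N\ge v$ i.i.d. points and a class of VC dimension at most $v$, the empirical and true probabilities differ by more than $t$ on some set of the class with probability at most

$$8(eN/v)^ve^{-Nt^2/32}.$$

Let $\hat\mu_k$ be the unweighted empirical measure of $X_k^{1:N}$. For $0\le k<K$, define the event

$$E_k=\Big\{\sup_\theta|\hat\mu_k(S_{k+1,\theta})-\mu_k(S_{k+1,\theta})|>q/10\Big\}.$$

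**Lemma 2.** *If $N\ge Cv$, then $\tilde{\mathbb P}(E_k)\le3\exp(Cp(1+\varrho)-cN)$.*

*Proof.* For $j\le k$, let $\mathbb P^j$ be the law of the run that is truncated through step $j$ and has $u_l=0$ afterwards. On $\mathcal F_k$,

$$\frac{d\tilde{\mathbb P}}{d\mathbb P^j}=\prod_{l=j+1}^k\exp\Big(\frac{u_l\cdot(\theta_l-\theta_l^\star)}{\tau_l^2}-\frac{|u_l|^2}{2\tau_l^2}\Big).$$

Here $u_l$ is the function of the past used by the truncated run. Under $\mathbb P^j$, factor $l$ has conditional second moment

$$\exp(|u_l|^2/\tau_l^2)\le\exp(B^2p(\rho_l+\omega_l)).$$

By Cauchy–Schwarz,

$$\tilde{\mathbb P}(E_k)\le\exp\Big(\frac{B^2p}{2}\Big(1+\sum_{l=j+1}^k\rho_l\Big)\Big)\,\mathbb P^j(E_k)^{1/2}.\tag{8}$$

Under $\mathbb P^0$, the particles are i.i.d. with law $\mu_k$ given the parameters. The VC inequality gives $\mathbb P^0(E_k)\le8e^{-cN}$. Taking $j=0$ in (8) proves the lemma when $\varrho=\sum_l\rho_l$. It also proves it when $\sum_{l\le k}\rho_l<L$, where $L=\log(40/q)$.

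In the remaining case, $M_l(x,\cdot)\ge\rho_l\pi_l$ for all $l$, and we can choose $j$ with

$$L\le\sum_{l=j+1}^k\rho_l\le L+1.$$

Work under $\mathbb P^j$, and condition on $\mathcal F_j$ and $\theta_{j+1:k}$. At time $j$, start $N$ auxiliary particles independently from $\mu_j$, and pair them with the actual particles. Drive both sets by the same parameters. At step $l$, each pair receives a common draw from $\pi_l$ with probability $\rho_l$, independently of everything else. A pair that has met stays together.

At time $k$ the auxiliary particles are i.i.d. with law $\mu_k$. By the VC inequality, their uniform deviation is at most $q/20$, except with probability $8e^{-cN}$. Each pair independently receives no common draw with probability at most $e^{-L}=q/40$. By Hoeffding's inequality, at most $qN/20$ pairs differ, except with probability $e^{-cN}$.

Hence $\mathbb P^j(E_k)\le9e^{-cN}$, and (8) finishes the proof. ∎

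### B.3 Removing the truncation

Let $\mathcal G$ be the event that no $E_k$ occurs and $\max_kD_k\le q^2/100$. Lemmas 1 and 2 and the condition on $N$ give $\tilde{\mathbb P}(\mathcal G^c)\le C\mathcal E$.

On $\mathcal G$, inequality (3) shows that $\hat\mu_{k-1}$ and $\pi_{k-1}$ differ by at most $q/5$ on every set $S_{k,\theta}$. Now apply (B). The reference parameter is admissible, because $q/4+q/5<q/2$. No parameter farther than $B\delta_k$ from it is admissible, because $q-q/5>q/2$. So truncation never occurs on $\mathcal G$.

Run Algorithm 1 and the truncated run with the same randomness. They coincide on $\mathcal G$. Since $D_K\le2$,

$$\mathbb E\,D_K\le\tilde{\mathbb E}D_K+2\tilde{\mathbb P}(\mathcal G^c)\le C\mathcal E.\qquad∎$$

## C. Proof of Theorem 2

Let $n_k$ be the density of $\mathcal N(0,\tau_k^2I_p)$. For a fixed sequence $\theta=\theta_{1:K}$, let $P_\theta$ be the law of the full history $\zeta$ of one family. The joint law of the run is

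$$\prod_kn_k(\theta_k-\hat\theta_k)\;\prod_jP_\theta(d\zeta^j)\;d\theta.$$

Multiplying by $R^i$ replaces each $\hat\theta_k$ by $\hat\theta_k^{-i}$. After this replacement, $\zeta^i$ appears only in $P_\theta(d\zeta^i)$.

Let $f\ge0$. By Tonelli's theorem we may integrate $\nu_K^i[f]$ over $\zeta^i$ first. By (5), the result is $Z\pi[f]$ for every $\theta$. What remains is the law of the algorithm run without family $i$, which has mass one. Thus $\mathbb E[R^i\nu_K^i[f]]=Z\pi[f]$. The general case follows by linearity. ∎

## D. Proof of Theorem 3

We work under $\mathbb P^\star$. The estimators $\hat\theta_k$ and $\hat\theta_k^{-i}$ are still defined there, as functions of the trajectory.

### D.1 One regression

Fix $k$ and condition on parameters for which $\Omega_{k-1}\le\Omega$. The measures $m^i=\nu^i_{k-1}/Z_{k-1}$ are i.i.d. with mean $\pi_{k-1}$. By Hölder's inequality and Cauchy–Schwarz,

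$$\mathbb E^\star\big[m^i[|f|]^2\big]\le\mathbb E^\star\big[m^i[1]^{3/2}\,m^i[f^4]^{1/2}\big]\le\sqrt\Omega\,\|f\|_4^2.\tag{9}$$

Write $\phi=\phi_k$ and $r=h_k(\theta_k^\star,\cdot)$, and set

$$\Gamma_i=m^i[\phi\phi^\top],\qquad b=\sqrt\Omega\,B^4p.$$

Assumption (D) gives $\||\phi|\|_8\le B\sqrt p$ and $\pi_{k-1}[\phi r]=0$. Together with (9), it gives

$$\mathbb E^\star\Gamma_i\succeq I,\qquad \mathbb E^\star\Gamma_i^2\preceq bI,\qquad \mathbb E^\star m^i[\phi r]=0,\qquad \mathbb E^\star|m^i[\phi r]|^2\le b\delta_k^2.$$

For independent symmetric $p\times p$ matrices $Y_i$, Ahlswede and Winter (2002) show that

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge s\Big)\le p\,e^{-s}\prod_i\|\mathbb Ee^{Y_i}\|.$$

Since $\Gamma_i\succeq0$, we have $\mathbb E^\star e^{-t\Gamma_i}\preceq(1-t+t^2b/2)I$ for $t\ge0$. Take $t=1/(2b)$. A sum of $n$ of the matrices $\Gamma_i$ then dominates $(n/2)I$, except with probability $pe^{-n/(8b)}$.

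Split the families into two fixed groups, each of size at least $N/3$. Let $\mathcal G_k$ be the event that $\Omega_{k-1}\le\Omega$ and that $\sum\Gamma_i\succeq(N/6)I$ within each group. This event is determined before $\xi_k$ is drawn. The condition on $N$ gives

$$\mathbb P^\star\Big(\bigcup_k\mathcal G_k^c\Big)\le\varepsilon+2Kp\,e^{-N/(24b)}\le2\varepsilon.\tag{10}$$

Define

$$e_k=(\hat\theta_k-\theta_k^\star)1_{\mathcal G_k},\qquad \Delta_k^i=(\hat\theta_k-\hat\theta_k^{-i})1_{\mathcal G_k}.$$

On $\mathcal G_k$, the normal equations give

$$e_k=-\Big(\sum_j\Gamma_j\Big)^{-1}\sum_jm^j[\phi r],\qquad \Delta_k^i=-\Big(\sum_j\Gamma_j\Big)^{-1}m^i\big[\phi\,h_k(\hat\theta_k^{-i},\cdot)\big].$$

The first identity yields

$$\mathbb E^\star|e_k|^2\le36b\delta_k^2/N.\tag{11}$$

The same bound holds for $\hat\theta_k^{-i}-\theta_k^\star$, restricted to the event that the group not containing $i$ satisfies the matrix inequality. This event and this estimator are conditionally independent of family $i$. Moreover,

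$$\|h_k(\hat\theta_k^{-i},\cdot)\|_8\le B(\delta_k+|\hat\theta_k^{-i}-\theta_k^\star|).$$

Apply (9) to family $i$, conditionally on the others. Since $N\ge36b$, we obtain

$$\mathbb E^\star|\Delta_k^i|^2\le144\,b\delta_k^2/N^2.\tag{12}$$

### D.2 Total variation

Put

$$J=\sum_k\frac{|e_k|^2}{\tau_k^2},\qquad a=\frac{36\,b\,p\Lambda^2}{\eta N}.$$

Since $\sum_k\delta_k^2/\tau_k^2=p\Lambda^2/\eta$, inequality (11) gives $\mathbb E^\star J\le a$. The condition on $N$ ensures $a\le\varepsilon^2/9$.

Let $\mathbb P'$ be the law of the run that uses $\theta_k=\theta_k^\star+e_k+\tau_k\xi_k$. The chain rule gives $\mathrm{KL}(\mathbb P^\star\|\mathbb P')=\mathbb E^\star J/2$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P^\star,\mathbb P')\le\sqrt a/2$.

The runs $\mathbb P$ and $\mathbb P'$ agree until some $\mathcal G_k$ fails. By (10), $\mathrm{TV}(\mathbb P,\mathbb P')\le2\varepsilon+\sqrt a/2$. Therefore $\mathrm{TV}(\mathbb P,\mathbb P^\star)\le3\varepsilon$.

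### D.3 Size of the correction

Put

$$J_i=\sum_k\frac{|\Delta_k^i|^2}{\tau_k^2},\qquad L_i=\sum_k\frac{\xi_k\cdot\Delta_k^i}{\tau_k}.$$

The sum $L_i$ is a martingale, so $\mathbb E^\star L_i^2=\mathbb E^\star J_i$. By (12), $\mathbb E^\star\sum_iJ_i\le4a$.

Markov's inequality, (9) and (10) give an event of $\mathbb P^\star$-probability at least $1-4\varepsilon$ on which every $\mathcal G_k$ holds and

$$J+\sum_i(J_i+L_i^2)\le\frac{9a}{\varepsilon}\le1,\qquad \sum_i\Big(\frac{\nu_K^i[1]}Z\Big)^2\le\frac{N\sqrt\Omega}{\varepsilon}.$$

On this event,

$$\log R^i=-L_i+\sum_k\frac{e_k\cdot\Delta_k^i}{\tau_k^2}-\frac{J_i}2.$$

So $|\log R^i|\le|L_i|+\frac32\sqrt{J_i}$, and $\sum_i(\log R^i)^2\le36a/\varepsilon\le4$. In particular, $|R^i-1|\le e^2|\log R^i|$. Cauchy–Schwarz now gives

$$\frac{|\tilde Z-\hat Z|}{Z}\le\frac{6e^2\,\Omega^{1/4}}{\varepsilon}\sqrt{\frac aN}.$$

This is the stated bound. It is a property of the trajectory, so passing from $\mathbb P^\star$ to $\mathbb P$ costs at most $3\varepsilon$ in probability. ∎

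## E. Proof of Theorem 4

Take $\theta_k^\star=\lambda\vartheta_{t_{k-1}}$, so that $h_k(\theta_k^\star,\cdot)=\lambda\bar g_{t_{k-1}}$. Let $s_t$ be $\phi_t$ with its constant coordinate replaced by zero. Integration by parts gives $\Pi_t[s_t]=0$, and hence

$$\bar g_t=\vartheta_t\cdot s_t-\partial_tV_t+\Pi_t[\partial_tV_t].$$

Constants hidden in $O(\cdot)$ may depend on the path and the fields, but not on $N$ or $K$.

### E.1 Part (a)

Take

$$\rho_k=0,\qquad q=\frac1{3B_0^4},\qquad \delta_k=\frac{2\lambda\sigma_{t_{k-1}}}{\sqrt q}+\lambda^{3/2},$$

and take $\tau_k$ as in Theorem 1.

Chebyshev's inequality gives the first half of (B). The Paley–Zygmund inequality gives

$$\Pi_t(|u\cdot\phi_t|\ge|u|/2)\ge\frac{9}{16B_0^4}\ge\frac{5q}4.$$

This proves the second half of (B) for any $B\ge4$. Assumption (C) holds with $v=O(p)$.

For (A), consider the operators $\mathcal U_rf=(f\circ T_{r\theta})\,|\det\nabla T_{r\theta}|^{1/2}$, $r\in\mathbb R$. They form a unitary group on $L^2(dx)$, with generator $\mathcal D=A_\theta\cdot\nabla+\frac12\nabla\cdot A_\theta$. Write $s=s_{t_k}$. Direct computation gives

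$$\mathcal U_1\sqrt{\pi_k}=\sqrt{\bar G_{k,\theta}\,\pi_{k-1}},\qquad \mathcal D\sqrt{\pi_k}=\tfrac12(\theta\cdot s)\sqrt{\pi_k},$$

$$\mathcal D^2\sqrt{\pi_k}=\big(\tfrac12A_\theta\cdot\nabla(\theta\cdot s)+\tfrac14(\theta\cdot s)^2\big)\sqrt{\pi_k}.$$

Taylor's formula and unitarity show that, for every $\theta$,

$$\big\|\mathcal U_1\sqrt{\pi_k}-(1+\tfrac12\theta\cdot s)\sqrt{\pi_k}\big\|_{L^2(dx)}\le B_0^2|\theta|^2.$$

Smoothness in time gives

$$(1+\tfrac12\theta_k^\star\cdot s)\sqrt{\pi_k}-\sqrt{\pi_{k-1}}=\tfrac\lambda2\,\bar g_{t_{k-1}}\sqrt{\pi_{k-1}}+O(\lambda^2).$$

For $\theta=\theta_k^\star+u$ we have $|\theta|^2\le2|u|^2+O(\lambda^2)$. When $K$ is large, all the $O(\lambda^2)$ terms together are at most $\delta_k$. So (A) holds with $\ell_k=\frac12s\sqrt{\pi_k/\pi_{k-1}}$ and $B=4B_0^2$.

Finally, $\mathcal E=\Lambda^2\ge1/K$, and

$$\mathcal E\longrightarrow\frac4q\Big(\int_0^1\sigma_t\,dt\Big)^2\le\frac{8\mathcal M^\star}q.$$

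If $\mathcal E\le1$, Theorem 1 gives $\mathbb E\,D_K\le C\mathcal E$. Otherwise $D_K\le2\le2\mathcal E$. ∎

### E.2 Part (b)

Assumption (D) holds with $\delta_k=\lambda$, $\Lambda=1$ and some $B$ independent of $K$. The noise level corresponds to $\eta=N^{-1/2}$.

Liouville's formula gives

$$\log G_{k,\theta}=V_{t_{k-1}}-V_{t_k}+\int_0^1\theta\cdot s_{t_k}\circ T_{r\theta}\,dr.$$

Lift everything periodically to $\mathbb R^d$. Uniformly in $x$ and $\theta$,

$$T_\theta(x)=x+A_\theta(x)+O(|\theta|^2),$$

$$\log\bar G_{k,\theta}=\lambda\bar g_{t_{k-1}}+(\theta-\theta_k^\star)\cdot s_{t_{k-1}}+O(\lambda^2+|\theta|^2).\tag{13}$$

Under $\mathbb P^\star$ we have $\theta_k=\theta_k^\star+\sqrt{\eta\lambda/p}\;\xi_k$. For large $K$, expansion (13) therefore gives

$$\sup_x\mathbb E^\star\bar G_{k,\theta_k}(x)^3\le1+C\lambda,$$

with $C$ independent of $N$ and $K$. Hence $\Omega_k(1+C\lambda)^{-k}$ is a supermartingale. It follows that $\mathbb E^\star W_K^3\le e^C$, and that we may take $\Omega=e^C/\varepsilon$ in Theorem 3.

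For each fixed $\varepsilon$, the condition of Theorem 3 holds eventually, because $\log K=o(N)$. So $\mathrm{TV}(\mathbb P,\mathbb P^\star)\to0$ and $\tilde Z-\hat Z=O_P(N^{-3/4})$. It remains to prove the CLT for $\hat Z$ under $\mathbb P^\star$.

Start one particle at $Y_0$, and drive its Langevin steps by the Brownian motion $\mathsf B$. Its increments are those of the Euler scheme for $Y$, plus two terms. The first is a martingale difference of variance $O(\eta\lambda)$. The second has $L^2$ norm $O(\lambda\eta+\lambda^{3/2})$. The discrete Grönwall inequality gives

$$\max_k\mathbb E^\star|X_k-Y_{t_k}|^2=O(\eta+\lambda).$$

Now sum (13) over $k$. The first terms converge in probability to $\int_0^1\bar g_t(Y_t)\,dt$. The second terms form a martingale of variance $O(\eta)$. The remainders have total expected size $O(\eta+\lambda)$. Thus $W_K\to\bar w$ in probability. The third moment bound upgrades this to convergence in $L^2$.

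Given the parameters, the weights $W_K^i$ are i.i.d. with mean one. The variable $\bar w$ is independent of the parameters, so their conditional variance tends to $\mathrm{Var}(\bar w)$ in probability. Their conditional third moment is bounded in probability. The Berry–Esseen theorem, applied conditionally, gives the CLT. If $\mathrm{Var}(\bar w)=0$, Chebyshev's inequality gives it instead. ∎

## F. Proof of Proposition 1

When $M_k(x,\cdot)=\pi_k$, the incremental weights of an extra particle are independent given the parameters. Hence

$$D_K=2-2\prod_k\pi_{k-1}\big[\bar G_{k,\theta_k}^{1/2}\big].\tag{14}$$

### F.1 Part (a)

Put $\theta_k^\star=m_k-m_{k-1}$, $u=\theta-\theta_k^\star$ and $z=x-m_{k-1}$. Then

$$\log\bar G_{k,\theta}=-u\cdot z-|u|^2/2,\qquad \pi_{k-1}[\bar G_{k,\theta}^{1/2}]=e^{-|u|^2/8}.$$

After adding an offset coordinate, the residual (4) is $u^0-u\cdot z$, where $u^0$ is the error in the offset. It vanishes at the reference parameter. So (A) to (C) hold for all $\delta_k>0$, with $\ell_k=-z/2$.

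Let $\alpha_i$ be the normalized weights that AFT holds before step $k$. The centered particles $z^i$ are i.i.d. standard Gaussians, independent of the earlier steps and of the $\alpha_i$. The KL rule chooses $u=-\bar z_k$, where $\bar z_k=\sum_i\alpha_iz^i$. By Jensen's inequality,

$$\sum_i\alpha_i\bar G_{k,\theta_k}(X^i_{k-1})\ge e^{|\bar z_k|^2/2}.$$

We can write $\bar z_k=(\sum_i\alpha_i^2)^{1/2}\zeta_k$, where the $\zeta_k$ are i.i.d. standard Gaussian vectors. Also $\sum_i\alpha_i^2\ge1/N$. Take $S=\sum_k|\zeta_k|^2$. Multiplying over $k$ proves the first inequality, and (14) proves the second.

### F.2 Part (b)

Use perfectly mixing kernels throughout. Unused steps can be filled with exact identity transports, and unused parameters with translations of extra Gaussian coordinates.

**The case $N<p$.** Use one Gaussian step with $m_0=0$, $m_1\sim\mathcal N(0,I_p)$ and $h_1=(m_1-\theta)\cdot x$. Some unit vector is orthogonal to all the particles. Given everything the rule sees, the component of $m_1$ along this vector is standard Gaussian. By (14),

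$$\mathbb E\,D_K\ge2-2(5/4)^{-1/2}>0.2.$$

**The case $K\ge2^N$.** Fix a smooth nonzero function $U$ on the circle that vanishes on a half circle. Let $f_\theta\propto e^{-\theta U}$ be the corresponding probability density.

On $\mathbb T^K$, take $V_k(x)=\sum_{j\le k}\varsigma_jU(x_j)$, with independent uniform signs $\varsigma_j$. Let $T_{k,\theta}$ act on coordinate $k$ by the monotone map from the uniform law to $f_\theta$. Take $h_k=(\theta-\varsigma_k)U(x_k)$.

The parameter $\theta_k^\star=\varsigma_k$ gives an exact transport. Assumption (A) follows from smoothness when $|u|\le1$, and from $\|\bar G^{1/2}-1\|_2\le2$ when $|u|>1$. Assumptions (B) and (C) are immediate.

At each step, all particles satisfy $U(x_k)=0$ with probability at least $2^{-N}$. These events are independent of each other and of the signs. So one of them occurs with probability at least $1-1/e$. At the first such step, $\theta_k$ is independent of $\varsigma_k$. The corresponding factor in (14) is $\int\sqrt{f_{\theta_k}f_{\varsigma_k}}$, and its mean is at most

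$$\tfrac12\big\|\sqrt{f_1}+\sqrt{f_{-1}}\big\|_{L^2}<1.$$

The other factors are at most one, so $\mathbb E\,D_K\ge c$.

In both cases the bound holds on average over the instances. It therefore holds for some fixed instance.

### F.3 Part (c)

Work on $\mathbb T^2$ with identity kernels, $V_0=0$ and small tolerances $\delta_1=\delta_2=\delta$. Place a fine grid of disjoint closed squares, separated by thin gaps. Choose it so that, with probability at least $1/2$, all $N$ initial particles lie in squares and no two lie in the same row. Call this event $\mathcal G$.

Let $V_1$ be smooth, with values in $[0,\delta]$, and constant on each square. Choose these constants to be linearly independent over $\mathbb Q$. Take $h_1=\theta-V_1$. Least squares returns the average of $V_1$ over the particles, which is admissible. On $\mathcal G$, this number determines the occupied squares.

For each of the finitely many values $\theta$ that arise in this way, let $T_{1,\theta}$ be a smooth shear

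$$(x_1,x_2)\mapsto(x_1+g_\theta(x_2),x_2)$$

that moves all the occupied squares into $\{U(x_1)=0\}$. Such a shear exists because the squares lie in distinct rows. For all other $\theta$, let $T_{1,\theta}$ be the identity. These maps preserve area, so $\bar G_{1,\theta}=e^{O(\delta)}$. Thus (A) to (C) hold with $\theta_1^\star=0$ and $\ell_1=0$.

For the second step, take $V_2=U(x_1)$, the monotone flows of Section F.2 acting on $x_1$, and $h_2=(\theta-1)U(x_1)$. The assumptions hold with $\theta_2^\star=1$, because $\pi_1=e^{O(\delta)}$.

On $\mathcal G$, the residual $h_2$ vanishes at every particle for every $\theta$. Least squares then returns $\theta_2=0$, which is admissible and gives the identity map. An extra particle is still uniformly distributed. Hence, on $\mathcal G$,

$$D_2=2-2\int\sqrt{f_1}+O(\delta).$$

For small $\delta$, this exceeds a positive absolute constant. The same bound holds for any equalizing rule that returns the least squares solution whenever it is admissible. ∎
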